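# Validating a misspecified model-based clustering without labels: posterior classification probabilities bound the true error on log-concave clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted mixture reports its own misclassification rate through its posterior classification probabilities. We show that this report remains valid up to a polylogarithmic factor for a large class of misspecified fits. Consider a mixture of $K$ Gaussians with unrestricted covariances, whose expected log-likelihood is within a constant of the optimum and whose components may be merged into clusters. Suppose that the true clusters are log-concave and have proportions at least $w$, the rest of the population being arbitrary with finite variance. If the reported error is $\bar u$, then the mass that the true clusters lose to fitted clusters other than their principal one is at most $C\bar u\log^{2(K-1)}(e/\bar u)$. The constant does not depend on the dimension, and no separation is assumed. The exponent is optimal under these assumptions for every $K\ge2$. The bound has a finite-sample form, informative once the sample size is a large multiple of the number of parameters. It extends to diagonal covariances when the within-cluster correlation matrices are well conditioned. For latent class models with fitted probabilities bounded away from zero and weakly dependent variables within clusters, we obtain the exponent $2$.

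**Keywords:** Clustering; Internal validation; Isoperimetry; Log-concavity; Misspecification; Mixture models.

## 1 Introduction

A fitted mixture gives each observation a vector of posterior classification probabilities. One minus its largest coordinate is read as the probability that the observation is misassigned, and we call the average of this quantity the *reported error*. Summaries of this kind are used to choose the number of clusters (Celeux and Soromenho, 1996), to merge components (Baudry et al., 2010) and to control false membership rates (Mary-Huard et al., 2021; Marandon et al., 2022). Reading them as error rates presupposes that the model is right, and no labels are available to check them.

El Kolei and Marbac (2025) propose to validate a clustering from the distribution of its posterior probabilities, which lives on a simplex whatever the dimension of the data. They test whether this distribution is the same under the data and under the fitted model, a property that they call weak well-specification. This hypothesis involves only observed variables, so it leaves open what the distribution implies about the true labels. Moreover, after a rejection, as in both of their applications, one still needs to know whether the partition is usable. The question behind their work is whether a misspecified mixture can be confidently wrong, and whether high dimension makes this easier.

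Earlier results address other forms of this question. Risk estimation without labels relies on Gaussian scores (Balasubramanian et al., 2011) or on three conditionally independent views (Steinhardt and Liang, 2016). Coretto and Hennig (2023) prove, in a fixed dimension, that misspecified maximum likelihood finds nonparametric clusters that are sufficiently far apart. Liu and Tan (2019) and Davis et al. (2021) obtain guarantees for variants of $k$-means under separation conditions. Meilă (2018) gives certificates computable from the data, which concern the distance to the optimum of a loss rather than to the true labels. None of these results compares the true error of a misspecified mixture with the error that it reports.

This paper makes that comparison. For an approximate maximum likelihood Gaussian mixture and log-concave true clusters of proportion at least $w$, the true error $\mathcal E$ and the reported error $\bar u$, both defined in Section 2, satisfy
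$$\mathcal E\le C\,\bar u\,\log^{2(K-1)}(e/\bar u)$$
in every dimension. Thus a single moment of the distribution studied by El Kolei and Marbac controls the error with respect to the true labels, whether or not their null hypothesis holds. The true clusters may overlap, be nested or have very different scales. Their number need not equal $K$, and the fitted density need not be close to the true one.

The proof has two main ingredients. First, near-optimality of the likelihood forces a fixed power of the posterior odds to lie below a Gaussian likelihood ratio, for any population (Lemma 2). The argument transfers a subpopulation between two components, as Hartigan (1975) does with single points for $k$-means. Second, we prove an isoperimetric inequality for the decision regions of a Gaussian mixture (Lemma 5); the case of one polynomial is close to inequalities of Kosov (2018). The two are linked by concentration and anti-concentration of quadratic forms, whose role in identifying clusters was recognized by Bakshi and Kothari (2020). For log-concave laws we draw these from the recent solutions of the slicing problem and of the Kannan–Lovász–Simonovits (KLS) conjecture.

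Section 2 defines the two errors. Section 3 gives the population bounds and their sharpness, and Section 4 gives the finite-sample bound. Section 5 concludes. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|_F$ and $\|\cdot\|_{sp}$ for the Frobenius and spectral norms, and $\|\cdot\|_s$ for the $L^s$ norm. For measures, $\nu\le\nu'$ means that $\nu'-\nu$ is nonnegative, and $h\nu$ has density $h$ with respect to $\nu$. The positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on $K$ and on the number $\rho$ introduced below.

## 2 Reported and true classification errors

### 2.1 Posterior probabilities and the reported error

Partition the $d$ variables into blocks of sizes $d_1,\dots,d_J$. Let $\mathcal G$ be the set of nonsingular Gaussian densities with the corresponding block-diagonal covariances. One block gives unrestricted covariances, and $d$ blocks give diagonal ones. The number of parameters of a component is of order $v=\sum_j(d_j+1)^2$.

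A parameter $\theta$ consists of $K\ge2$ positive proportions $\pi_k$ and of densities $f_k\in\mathcal G$. Put
$$g_\theta=\sum_{k=1}^K\pi_kf_k,\qquad c_k=\pi_kf_k/g_\theta .$$
A *grouping* is a partition of $\{1,\dots,K\}$ into $r\ge2$ groups, which are the fitted clusters. The usual choice is the partition into singletons. For a group $S$, let $c_S=\sum_{k\in S}c_k$, and define
$$\widehat z(x)=\operatorname*{arg\,max}_S c_S(x),\qquad u(x)=1-\max_Sc_S(x),$$
with any measurable rule for ties. If $X$ has law $P$, the reported error is $\bar u=\int u\,dP$.

Since $u$ is a continuous function of $(c_1,\dots,c_K)$, weak well-specification implies that $\bar u$ equals the Bayes error of the fitted model.

### 2.2 On the notion of a true cluster under misspecification

We consider populations
$$P=w_0P_0+\sum_{j=1}^{K^\star}w_jF_j,\tag{1}$$
with latent label $V\in\{0,\dots,K^\star\}$. The $F_j$ are the true clusters, and $P_0$, which may be absent, gathers everything else. Define
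$$\operatorname{err}(F)=1-\max_SF(\widehat z=S),$$
$$\mathcal E=\sum_{j\ge1}w_j\operatorname{err}(F_j)=\min_\sigma\mathbb P\big(V\ne0,\ \widehat z(X)\ne\sigma(V)\big).$$
Here $\sigma$ ranges over all maps from true to fitted clusters. Thus $\mathcal E$ penalizes cutting a true cluster, but not joining two of them. Corollary 1 treats the usual error, in which $\sigma$ is a bijection.

To *standardize* a law $F$ is to apply an affine map to each block so that the block has mean zero and identity covariance. Let $\rho(F)$ be the smallest $\rho$ such that the whole covariance matrix then has its spectrum in $[1/\rho,\rho]$. For unrestricted covariances, $\rho(F)=1$ for every $F$.

### 2.3 Approximate maximizers of the likelihood

Let $\lambda$ be a measure of mass at most one with finite second moments, and put
$$L_P(\theta)=\int\log g_\theta\,dP+\sum_{k=1}^K\int\log(\pi_kf_k)\,d\lambda .$$
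The choice $\lambda=0$ gives the expected log-likelihood. For an empirical measure $P_n$ the likelihood is unbounded. The choice $\lambda=P_n/n$ then gives a conjugate penalty of the type used by Fraley and Raftery (2007).

**Definition 1.** A parameter $\theta$ is a *$\delta$-maximizer* of $L_P$ if $L_P(\theta')\le L_P(\theta)+\delta$ for all $\theta'$.

The tolerance is per observation. On a sample of size $n$, the value $\delta=1$ allows the likelihood to miss its maximum by a factor $e^n$.

## 3 Bounds on the true error obtained from the posterior probabilities

### 3.1 Controlling the error of a Gaussian mixture

**Assumptions 1.**

1. The law $P$ has the form (1) and finite second moments, with $w_j\ge w>0$ for all $j\ge1$.
2. Each $F_j$ has a log-concave density, and $\rho(F_j)\le\rho$.

**Remark 1.** Log-concave laws include uniform laws on convex bodies, skew-normal laws, and affine images of products of Laplace, logistic or exponential laws. El Kolei and Marbac fit a diagonal model to Gaussian clusters with correlations $a^{|j-j'|}$. This is covered in every dimension, with $\rho=(1+|a|)/(1-|a|)$. Student clusters are not covered.

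For $0<\varepsilon\le1$, put
$$T(\varepsilon)=C\,\frac{1+\delta}{w}\,\log^2(e/\varepsilon).\tag{2}$$

**Theorem 1.** *There is a constant $C=C(K,\rho)$ in (2) such that the following holds. Let Assumptions 1 hold, and let $\theta$ be a $\delta$-maximizer of $L_P$.*

*(i) For each $j\ge1$ there is a component $k_j$ such that $F_j\big(c_{k_j}<e^{-T(\varepsilon)}\big)\le\varepsilon$ for all $\varepsilon$.*

*(ii) For every grouping, every $j\ge1$ and every $\varepsilon$,*
$$\operatorname{err}(F_j)\le T(\varepsilon)^{K-1}\Big(\int u\,dF_j+\varepsilon\Big),\qquad\text{and}\qquad \mathcal E\le\bar u\,T(\bar u)^{K-1}.$$

Part (i) concerns individual assignments. Given $V=j$, the set $\{k:c_k(X)\ge e^{-T(\varepsilon)}\}$ contains $k_j$ with probability at least $1-\varepsilon$.

*Sketch of proof of Theorem 1.* Suppose that component 1 receives the largest share of a true cluster $F$. Move that share to component $k$ and adjust both components. The likelihood cannot increase by more than $\delta$. This bounds $\log(c_k/c_1)$ by a multiple of a Gaussian log-likelihood ratio, whose denominator has nearly the moments of $F$. Under $F$, such a log-ratio exceeds $Cs^2$ with probability $O(e^{-s})$.

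Outside a set of mass $\varepsilon$, the largest log-odds is therefore at most $T(\varepsilon)$. The log-odds are quadratic, so they cannot switch abruptly between two large regions. Hence any cut through $F$ is bordered by a layer of uncertain observations, and $u$ records this layer. ∎

When the number of clusters is not underestimated, the unknown $w$ can be replaced by a quantity that does not involve the labels.

**Corollary 1.** *Let $\theta$ be a $\delta$-maximizer of $L_P$, with a grouping into $r$ clusters such that $\alpha=\min_SP(\widehat z=S)>0$. Let $\eta=\bar u\,T(\bar u)^{K-1}$, computed with $w=\alpha/(2K)$, and suppose that $\eta<\alpha/2$. Assume that $P$ is a mixture, with any positive proportions, of $K^\star\le r$ log-concave densities satisfying $\rho(F_j)\le\rho$. Then $K^\star=r$, and $\mathbb P(\widehat z(X)\ne\sigma(V))\le\eta$ for some bijection $\sigma$.*

In particular, the population Rand index between the fitted and true partitions is then at least $1-2\eta$.

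### 3.2 Sharpness of the bound

**Proposition 1.** *Let $K\ge2$ and $0\le\gamma<2(K-1)$. Take $d=1$, $\lambda=0$ and the grouping $\{1\},\{2,\dots,K\}$. There is a sequence of equal-proportion mixtures $P$ of $K$ log-concave densities, and of $1$-maximizers of $L_P$, along which*
$$\frac{\mathcal E}{\bar u\log^\gamma(e/\bar u)}\to\infty .$$

The next example shows that near-optimality of the likelihood cannot be replaced by weak well-specification at an arbitrary parameter.

**Example 1.** Let $g_\theta$ be the equal mixture of $\mathcal N(0,\operatorname{diag}(1,s^2))$ and $\mathcal N(0,\operatorname{diag}(s^2,1))$, with $s\le1/2$. Its posterior probabilities are functions of $\xi=x_2^2-x_1^2$. Conditioning on the narrow coordinate shows that, under $g_\theta$, the density of $\xi$ on $[-3,3]$ is bounded below uniformly in $s$.

Under the uniform law $F$ on $[1,2]^2$, the variable $\xi$ lies in $[-3,3]$ and has density at most $1/2$. For an absolute $w>0$, we can therefore reweight $g_\theta$ by a function of $\xi$ to obtain $P_0$ such that $\xi$ has the same law under $wF+(1-w)P_0$ as under $g_\theta$. The model is then weakly well-specified, and $\bar u\to0$ as $s\to0$. Yet $\operatorname{err}(F)=1/2$ by symmetry.

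### 3.3 Categorical variables

Let the sample space now be a product of $d$ finite sets, and let the components range over all positive product distributions $f_k=\prod_if_{ki}$. The definitions of $u$, $\mathcal E$ and $L_P$ are unchanged. We replace log-concavity by the condition
$$\operatorname{Var}_F(h)\le\psi\sum_{i=1}^d\mathbb E_F\operatorname{Var}_F(h\mid X_{-i})\quad\text{for all }h.\tag{3}$$
Independent variables satisfy (3) with $\psi=1$. An Ising law proportional to $\exp(x^\top Ax/2+b^\top x)$ on $\{-1,1\}^d$, with $0\preceq A\prec I$, satisfies it with $\psi=(1-\|A\|_{sp})^{-1}$ (Eldan et al., 2022).

**Theorem 2.** *Let $P$ have the form (1), where each $F_j$ satisfies (3) and $w_j\ge w$. Let $\theta$ be a $1$-maximizer of $L_P$ among latent class models, all of whose probabilities $f_{ki}(a)$ are at least $\tau>0$. Then, for every grouping,*
$$\mathcal E\le C\,\bar u\log^2(e/\bar u),$$
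*where $C$ depends only on $(K,w,\tau,\psi)$.*

Some dependence on $\tau$ is necessary. The uniform law on $\{0,1\}^d$ is fitted exactly by two equally weighted classes in which $X_1$ has means $\tau<1/2$ and $1-\tau$. This fit has $\bar u=\tau$ and $\mathcal E=1/2$.

## 4 Validation from a finite sample

We return to Gaussian mixtures. The same observations can be used to fit the model and to validate it.

**Theorem 3.** *Let $X_1,\dots,X_n$ be independent with a law $P$ satisfying Assumptions 1, and let $n\ge v$. For a suitable $C=C(K,\rho)$, the following holds with probability at least $1-Cv/(w^2n)$. For every $\lambda$ and $\delta$, every $\delta$-maximizer of $L_{P_n}$ and every grouping,*
$$\mathcal E\le\varepsilon_n\,T(\varepsilon_n)^{K-1},\qquad \varepsilon_n=\min\Big\{1,\ \frac1n\sum_{i=1}^nu(X_i)+\frac vn\log\frac{en}{v}\Big\}.$$
*Here $\mathcal E$ is the error of the fitted rule on a new observation.*

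The theorem needs neither a unique pseudo-true parameter nor a rate of convergence for the estimator. The dimension enters only through $v/n$, which is of order $d^2/n$ for unrestricted covariances and $d/n$ for diagonal ones.

## 5 Conclusion

When the true clusters are log-concave, a nearly optimal Gaussian mixture can understate how much it cuts them by at most a polylogarithmic factor, uniformly in the dimension. Rejection of the model therefore does not by itself invalidate a confident partition.

The guarantee is one-sided, since the reported error can be pessimistic. The constants are not optimized, and applying the bound requires an upper bound on $\delta$. The sharpness example uses approximate maximizers and, when $K\ge3$, merged components. The best exponent for exact maximizers without merging remains open, as does the case of heavy-tailed clusters.

## Appendix A. Proof of the main results

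We use three results from convex geometry.

**(F1) KLS inequality** (Bizeul et al., 2026, Theorem 1.1). A log-concave law with covariance $\Sigma$ satisfies $\operatorname{Var}h\le C\|\Sigma\|_{sp}\mathbb E|\nabla h|^2$ for locally Lipschitz $h$, with $C$ universal. See also Balasubramanian and Kasiviswanathan (2026), and Letwin (2026) for quadratic $h$. Using the earlier bound of Klartag (2023) instead would multiply $T$ by $\log(d+2)$ in Theorem 1.

**(F2) Slicing theorem** (Klartag and Lehec, 2025). A log-concave density on $\mathbb R^p$ with covariance $\Sigma$ is bounded by $C^p(\det\Sigma)^{-1/2}$, with $C$ universal.

**(F3) Localization** (Kannan et al., 1995; Fradelizi and Guédon, 2004). Let $A_+,A_-$ be closed, $A_0$ open and $\Gamma>0$. If $F(A_+)F(A_-)\le\Gamma F(A_0)$ for all log-concave probabilities $F$ carried by a segment or a point, then the same holds for all log-concave probabilities.

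We also use three classical facts. Marginals of log-concave laws are log-concave. A univariate log-concave density of variance one is at most one. If a univariate log-concave density $f$ has distribution function $\Phi$, then $f\circ\Phi^{-1}$ is concave on $(0,1)$.

Write $y=(1,x_{(1)},\dots,1,x_{(J)})$, where $x_{(j)}$ is the $j$th block of $x$. All matrices acting on $y$ are symmetric and block-diagonal, with blocks of sizes $d_j+1$. Under a standardized law, $\mathbb E\,y^\top By=\operatorname{tr}B$. We denote by $\phi_F\in\mathcal G$ the density with the same mean and block covariances as $F$.

The next five lemmas are proved in Appendix B. The first applies to both Gaussian and latent class components.

**Lemma 1.** *Let $\theta$ be a $\delta$-maximizer of $L_P$, and put $\mu_k=c_kP+\lambda$.*

*(a) For every $k$ and every component density $f$, $\int\log(f/f_k)\,d\mu_k\le\delta$.*

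*(b) If $k\ne1$ and $0\le\nu\le c_1P$, then for all component densities $f_1',f_k'$,*
$$\int\log\frac{\pi_kf_k'}{\pi_1f_1'}\,d\nu+\int\log\frac{f_k'}{f_k}\,d\mu_k+\int\log\frac{f_1'}{f_1}\,d\mu_1\le\delta+\log(8K).$$

**Lemma 2.** *Let $P$ be any law with finite second moments, and let the Gaussian mixture $\theta$ be a $\delta$-maximizer of $L_P$. Let $0\le\nu\le c_1P$ have mass $m>0$, and suppose that $\bar\nu=\nu/m$ has nonsingular block covariances. For each $k\ne1$ there is $\phi\in\mathcal G$ such that, everywhere,*
$$\log\frac{c_k}{c_1}\le\frac{24(1+\delta)}m\Big(\log\frac{\phi}{\phi_{\bar\nu}}+\log K\Big).$$

In Lemmas 3 and 4, $F$ is log-concave and standardized, with $\rho(F)\le\rho$.

**Lemma 3.** *For all $s\ge2$, all $B$ and all $\phi\in\mathcal G$, we have under $F$*
$$\|y^\top By-\operatorname{tr}B\|_s\le Cs\|B\|_F+Cs^2\|B\|_{sp},\tag{4}$$
*and $F\big(\log(\phi/\phi_F)>Cs^2\big)\le4e^{-s}$.*

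Given constants $C_1$ and $\kappa_1$, call a probability $\widetilde F$ a *proxy* for $F$ if
$$\int|y^\top By-\operatorname{tr}B|\,d\widetilde F\le C_1\|B\|_F,\qquad \widetilde F(|a^\top y|\le\kappa_1)\le\frac1{2K},\tag{5}$$
for all $B$ and all unit vectors $a$ supported in one block.

**Lemma 4.** *One can choose $C_1$ and $\kappa_1$, depending only on $(K,\rho)$, so that the following holds.*

*(a) The law $F$ is a proxy for itself. The empirical measure of $n'$ independent draws from $F$ is a proxy with probability at least $1-Cv/n'$.*

*(b) If $\widetilde F$ is a proxy and $\bar\nu\le K\widetilde F$ is a probability, then $\bar\nu$ has nonsingular block covariances, and $F\big(\log(\phi_F/\phi_{\bar\nu})>Cs^2\big)\le e^{-s}$ for $s\ge2$.*

**Lemma 5.** *Let $q_1,\dots,q_K$ be polynomials of degree at most two on $\mathbb R^d$, with $Q=\max_kq_k\ge0$. For a nonempty proper subset $S$ of $\{1,\dots,K\}$ and $T\ge1$, put*
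$$\Delta=\max_{k\in S}q_k-\max_{k\notin S}q_k,\qquad A_\pm=\{\pm\Delta\ge1,\ Q\le T\},\qquad A_0=(A_+\cup A_-)^c .$$
*Every log-concave probability $F$ satisfies $F(A_+)F(A_-)\le CT^{K-1}F(A_0)$, where $C$ depends only on $K$.*

### Proof of Theorem 1

We prove a statement that also serves for Theorem 3. Let $F$ be log-concave with $\rho(F)\le\rho$. Blockwise affine maps preserve the posterior probabilities and shift the criterion by a constant, so we may standardize $F$. Suppose that $\theta$ is a $\delta$-maximizer of $L_{\widetilde P}$, where $\widetilde P\ge(w/2)\widetilde F$ and $\widetilde F$ is a proxy for $F$.

Relabel the components so that $\int c_1\,d\widetilde F\ge1/K$. The measure $\nu=(w/2)c_1\widetilde F$ satisfies $\nu\le c_1\widetilde P$. Its mass is at least $w/(2K)$, and $\bar\nu\le K\widetilde F$.

Put $q_k=\log(c_k/c_1)$ and $Q=\max_kq_k\ge0$. Apply Lemma 2 and write $\phi/\phi_{\bar\nu}=(\phi/\phi_F)(\phi_F/\phi_{\bar\nu})$. Lemmas 3 and 4(b) give
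$$F\big(Q>C(1+\delta)w^{-1}s^2\big)\le5Ke^{-s},\qquad s\ge2 .$$
Taking $s=\log(5K/\varepsilon)$, we obtain, with $T=T(\varepsilon)\ge1$,
$$F(Q>T)\le\varepsilon .\tag{6}$$

Let $U$ be the set where two components from different groups both have posterior probability at least $\max_kc_k/(2K)$. On $U$, two groups have posterior probability at least $1/(2K^2)$. Hence
$$\mathbf 1_U\le2K^2u .\tag{7}$$

Fix a group $S$, and define $\Delta$, $A_\pm$ and $A_0$ as in Lemma 5. Outside $U$, the most probable component exceeds every component of the other groups by a factor $2K>e$, so its group is $\widehat z$. Thus, outside $U$, we have $\Delta\ge1$ when $\widehat z=S$, and $\Delta\le-1$ otherwise.

Put $p_S=F(\widehat z=S)$ and $\beta=F(U)+\varepsilon$. By (6),
$$F(A_0)\le\beta,\qquad p_S\le F(A_+)+\beta,\qquad1-p_S\le F(A_-)+\beta .$$
Lemma 5 gives $p_S(1-p_S)\le F(A_+)F(A_-)+2\beta\le CT^{K-1}\beta$. Since $1-\max_Sp_S\le\sum_Sp_S(1-p_S)$,
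$$\operatorname{err}(F)\le C\,T(\varepsilon)^{K-1}\big(F(U)+\varepsilon\big).\tag{8}$$

Now take $\widetilde P=P$ and $\widetilde F=F=F_j$. Part (i) follows from (6) and $c_1\ge e^{-Q}/K$. The first bound of part (ii) follows from (7) and (8). Summing it with weights $w_j$ at $\varepsilon=\bar u$ gives the second. In each case the extra constants are absorbed by enlarging the constant in (2). ∎

### Proof of Corollary 1

Place the true clusters of proportion less than $w=\alpha/(2K)$ in $P_0$. Since $K^\star\le r\le K$, we have $w_0\le\alpha/2$. Theorem 1 gives a map $\sigma$ on the remaining clusters with error at most $\eta$. A fitted cluster outside the range of $\sigma$ would have mass at most $w_0+\eta<\alpha$, which is impossible. Hence $\sigma$ is onto. As $K^\star\le r$, no cluster was placed in $P_0$, and $\sigma$ is a bijection. ∎

### Proof of Proposition 1

Choose $\eta\in(0,1)$ with $\gamma<2(K-1)-\eta K$, and let $t\to\infty$. Put $\beta=t^{\eta-2}$ and $h_k=2\beta^{k-2}$ for $2\le k\le K$. Let $a_2=t$ and $a_k=a_{k-1}-h_k/2$ for $k\ge3$, so that $a_k\ge t-1$ for large $t$.

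Let $f_1$ be the standard normal density. For $k\ge2$, let $f_k=e^{q_k}f_1$, where
$$q_k(x)=4H_k(x-a_k)(a_k+h_k-x)/h_k^2 .$$
If $H_k=t^2$, then $\int f_k\ge(h_k/2)e^{3t^2/4}f_1(t+2)\to\infty$. If $H_k\ge t^2/4$, then $q_k\le-t^2/4$ on $(-\infty,t-2]$. As $q_k\le H_k$, it follows that $\int f_k\to0$ when $H_k=t^2/4$. We may therefore choose $H_k\in[t^2/4,t^2]$ so that $f_k$ is a Gaussian density.

Let $\theta$ give equal proportions to $f_1,\dots,f_K$. Let $P$ be obtained from $g_\theta$ by replacing $f_1$ with the standard exponential law $F$ conditioned on $[0,t+1]$. Then
$$\sup L_P-L_P(\theta)\le\mathrm{KL}(P\|g_\theta)\le\mathrm{KL}(F\|f_1)\to\tfrac12\log(2\pi)<1 ,$$
so $\theta$ is a $1$-maximizer for large $t$. The intervals $[0,t-2]$ and $(t,t+1]$ are assigned to different groups, and hence $\mathcal E\ge e^{-t}/(2K)$.

It remains to bound $\bar u$. We have $u\le\sum_{k\ge2}e^{q_k}$, and $u\le e^{-q_k}$ for each $k\ge2$. Moreover,
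$$q_k(x)\le-\frac{t^2(a_k-x)}{h_k}\quad(x\le a_k),\qquad q_k(x)\ge\frac{t^2(x-a_k)}{4h_k}\quad\big(a_k\le x\le a_k+\tfrac34h_k\big).$$

For $2\le k<K$, we thus have $q_k\ge t^\eta/16$ on $[a_k+\beta h_k/4,\,a_k+3h_k/4]$. These intervals and $[a_K,a_K+3h_K/4]$ are adjacent and cover $[a_K,t+1]$. To the left of $a_K$ we use the first inequality, together with $a_k-a_K\ge\beta h_k/2$ for $k<K$. Integrating against the density of $F$, which is at most $2e^{-x}$, gives
$$\int u\,dF\le Ce^{-t}\big(h_Kt^{-2}+e^{-t^\eta/16}\big).$$

For $k\ge2$, splitting the integral at $t-2$ gives $\int uf_k\le\int\min(f_1,f_k)\le2e^{-t^2/4}$. Therefore $\bar u\le Ce^{-t}t^{-2(K-1)+\eta K}$ for large $t$. Since $x\log^\gamma(e/x)$ is increasing near zero, $\bar u\log^\gamma(e/\bar u)=o(e^{-t})$. ∎

### Proof of Theorem 2

Here constants depend on $(K,w,\tau,\psi)$. Fix $F=F_j$ and $\varepsilon\in(0,1]$. Relabel so that $\mathbb E_Fc_1\ge1/K$, and put $\nu=wc_1F$. Its mass $m$ is at least $w/K$, and $\bar\nu\le KF$.

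Let $\xi_{ki}=\log(f_{ki}/f_{1i})$, $D_k^2=\sum_i\|\xi_{ki}\|_\infty^2$ and $q_k=\log(c_k/c_1)$. Note that $|\xi_{ki}|\le\log(1/\tau)$.

*Step 1: components far from component 1 receive little of $F$.* Fix $k\ne1$, and write $D=D_k$ and $\xi=\sum_i\xi_{ki}$. Consider the product distributions $f^{(\alpha)}=f_1e^{\alpha\xi-\zeta(\alpha)}$, where $\zeta(0)=\zeta(1)=0$. For $-1\le\alpha\le2$, their marginal probabilities are at least $\tau^5$. Since $\min\xi_{ki}\le0\le\max\xi_{ki}$, it follows that $\kappa D^2\le\zeta''\le D^2$ on $[-1,2]$.

Thus, for $0<t\le1$ and $\alpha\in\{0,1\}$,
$$\log\frac{f^{(\alpha-t)}}{f^{(\alpha)}}+\log\frac{f^{(\alpha+t)}}{f^{(\alpha)}}\ge-t^2D^2,\qquad \log\frac{f^{(1-t)}}{f^{(-t)}}\ge\xi+\kappa tD^2 .$$
Apply Lemma 1(b) with $f_k'=f^{(1-t)}$ and $f_1'=f^{(-t)}$. The measures $\mu_1$ and $\mu_k$ have mass at most two. By the first inequality and Lemma 1(a), each of the last two integrals in Lemma 1(b) is at least $-1-2t^2D^2$. Hence
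$$m\,\mathbb E_{\bar\nu}q_k+\kappa mtD^2-4t^2D^2\le3+\log(8K).$$
Taking $t=\kappa m/8$ gives $\mathbb E_{\bar\nu}q_k\le C-\kappa D^2$. By (3), $\operatorname{Var}_Fq_k\le\psi D^2$, so $|\mathbb E_{\bar\nu}q_k-\mathbb E_Fq_k|\le K\sqrt\psi D$. Consequently $\mathbb E_Fq_k\le C-\kappa D^2$.

Suppose that $D\ge1$, and let $G(\alpha)=\mathbb E_Fe^{\alpha(q_k-\mathbb E_Fq_k)}$. Following Aida and Stroock (1994), apply (3) to $e^{\alpha q_k/2}$. For $0\le\alpha\le1/D$, this gives
$$(1-C\alpha^2D^2)\,G(\alpha)\le G(\alpha/2)^2 .$$
Iterating, and using $G(2^{-i}\alpha)^{2^i}\to1$, yields $G(\kappa/D)\le2$ for a small $\kappa\le1$. Since $c_k\le\min(1,e^{q_k})\le e^{\kappa q_k/D}$, we obtain $\mathbb E_Fc_k\le Ce^{-\kappa D}$.

The set $\mathcal H=\{k:D_k\le C\log(e/\varepsilon)\}$ therefore contains $1$ and, for $C$ large, satisfies $\mathbb E_F(1-c_{\mathcal H})\le\varepsilon$.

*Step 2: the remaining components cannot cut $F$ sharply.* For a group $S$, let $h=c_{S\cap\mathcal H}/c_{\mathcal H}$. We have $|h-c_S|\le1-c_{\mathcal H}$ and $|c_S-\mathbf 1\{\widehat z=S\}|\le u$. Hence
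$$\mathbb E_F\,h(1-h)\le\mathbb E_F\big|h-\mathbf 1\{\widehat z=S\}\big|\le\mathbb E_Fu+\varepsilon .\tag{9}$$

Let $b_i=\max_{k\in\mathcal H}\|\xi_{ki}\|_\infty\le\log(1/\tau)$. Unless $h$ is identically $0$ or $1$, changing $x_i$ changes the logit of $h$ by at most $4b_i$. In all cases it changes $h$ by at most $Cb_ih(1-h)$. As $\sum_ib_i^2\le C\log^2(e/\varepsilon)$, condition (3) gives
$$\mathbb E_Fh\,(1-\mathbb E_Fh)=\operatorname{Var}_Fh+\mathbb E_Fh(1-h)\le C\log^2(e/\varepsilon)\,\mathbb E_Fh(1-h).$$

By (9), $p_S=F(\widehat z=S)$ satisfies $p_S(1-p_S)\le C\log^2(e/\varepsilon)(\mathbb E_Fu+\varepsilon)$. Sum over $S$, then over the true clusters with weights $w_j$, and take $\varepsilon=\bar u$. ∎

### Proof of Theorem 3

Let $\widetilde F_j$ be the empirical measure of the observations with label $j$. By Chebyshev's inequality, there are at least $nw/2$ of them with probability at least $1-4/(nw)$. Apply Lemma 4(a) conditionally on the labels, and note that $K^\star\le1/w$. With probability at least $1-Cv/(w^2n)$, every $\widetilde F_j$ is a proxy for $F_j$ and $P_n\ge(w/2)\widetilde F_j$.

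The derivation of (8) was deterministic. On this event it therefore applies to all approximate maximizers of $L_{P_n}$, and gives
$$\mathcal E\le C\,T(\varepsilon)^{K-1}\big(P(U)+\varepsilon\big)\quad\text{for all }\varepsilon .$$

The set $U$ is a Boolean combination of the sets $\{\log(c_k/c_{k'})+\log(2K)\ge0\}$. The functions defining them lie in a fixed vector space of dimension at most $v$. The possible sets $U$ thus form a class of VC dimension at most $Cv$.

By Sauer's lemma and the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-v/n$,
$$P(U)\le2P_n(U)+C\frac vn\log\frac{en}v\quad\text{for all these sets.}$$
Use (7) and take $\varepsilon=\varepsilon_n$. ∎

## Appendix B. Proofs of technical results

### Proof of Lemma 1

We use the variational form of the likelihood (Hathaway, 1986). For any parameter $\theta'$ and any measurable map $c'$ into the simplex,
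$$\log g_{\theta'}\ge\sum_jc_j'\log(\pi_j'f_j')-\sum_jc_j'\log c_j',$$
with equality at $(\theta,c)$. Keeping $c'=c$ and replacing only $f_k$ by $f$ proves (a).

For (b), replace $f_1,f_k$ by $f_1',f_k'$, and put
$$c_1'=c_1-\frac{d\nu}{dP},\qquad c_k'=c_k+\frac{d\nu}{dP},\qquad\pi_1'=\pi_k'=\frac{\pi_1+\pi_k}2 .$$
The entropy term decreases by at most $\log K$, so
$$\delta+\log K\ge\int\log(\pi_k'f_k')\,d(\mu_k+\nu)+\int\log(\pi_1'f_1')\,d(\mu_1-\nu)-\sum_{j\in\{1,k\}}\int\log(\pi_jf_j)\,d\mu_j .$$
The measures $\mu_k+\nu$ and $\mu_1-\nu$ are nonnegative, with total mass at most three. Since $\pi_j'\ge\pi_j/2$ for $j\in\{1,k\}$, (b) follows.

Nonnegativity also shows that (a) and (b) remain true when the new densities are replaced by smaller positive functions. ∎

### Proof of Lemma 2

Standardize $\bar\nu$. For $N\succ0$, put
$$\ell_N(x)=\tfrac12\big(\log\det N-y^\top Ny+J-d\log(2\pi)\big).$$
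Complete the square in each block. This writes $\ell_N$ as the logarithm of a density in $\mathcal G$ plus $\frac12\sum_j(\log n_j-n_j+1)\le0$, where $n_j$ is the Schur complement attached to the constant coordinate of block $j$.

Thus every $e^{\ell_N}$ lies below a density of $\mathcal G$ and may be used in Lemma 1. Conversely, every density of $\mathcal G$ equals some $e^{\ell_N}$. Write $f_j=e^{\ell_{N_j}}$, and note that $\phi_{\bar\nu}=e^{\ell_I}$.

*Step 1: component 1 is not too narrow.* Let $n$ be the largest eigenvalue of $N_1$, with a unit eigenvector $a$ supported in one block. Halving this eigenvalue adds $\frac n4(a^\top y)^2-\frac12\log2$ to $\ell_{N_1}$. Since $\mu_1\ge\nu$ and $\mu_1$ has mass at most two, Lemma 1(a) gives $nm/4\le\delta+\log2$. Therefore
$$tN_1\preceq\tfrac13I,\qquad\text{where }t=\frac m{12(1+\delta)} .$$

*Step 2: the competing components.* For $j\in\{1,k\}$, with $\varsigma_k=1$ and $\varsigma_1=-1$, define
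$$B_j=\varsigma_jt(N_j-I),\qquad Z_j=B_j(I+B_j)^{-1},\qquad N_j'=N_j(I-Z_j),\qquad N_j''=N_j(I+Z_j).$$
For fixed $j$, these matrices commute. We have $B_j\succeq-I/3$, so the spectrum of $Z_j$ lies in $[-1/2,1)$, and $N_j',N_j''\succ0$. Put
$$D_j=-\log\det(I-Z_j)-\operatorname{tr}Z_j\ge0,\qquad\Gamma_j=-\log\det(I-Z_j^2)\ge0 .$$

We claim that $\Gamma_j\le4D_j$, and check it for each eigenvalue $z$. For $z\ge0$, the power series give $-\log(1-z)-z\ge-\frac12\log(1-z^2)$. For $-1/2\le z<0$, we have $-\log(1-z)-z\ge z^2/3$ and $-\log(1-z^2)\le4z^2/3$.

Since $\ell_{N_j'}+\ell_{N_j''}-2\ell_{N_j}=-\Gamma_j/2$, Lemma 1(a) applied to $N_j''$ yields
$$\int(\ell_{N_j'}-\ell_{N_j})\,d\mu_j\ge-\delta-4D_j .$$
Lemma 1(b), applied to $N_1'$ and $N_k'$, then gives
$$\log\frac{\pi_k}{\pi_1}+\mathbb E_{\bar\nu}\big(\ell_{N_k'}-\ell_{N_1'}\big)\le\frac{3\delta+\log(8K)+4(D_1+D_k)}m .\tag{10}$$

*Step 3: a pointwise identity.* Let
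$$\Lambda_B=\log\det(I+B)-y^\top By=2(\ell_{I+B}-\ell_I).$$
We have $I-Z_j=(I+B_j)^{-1}$, $N_j=I+\varsigma_jB_j/t$ and $N_j'=I-Z_j+\varsigma_jZ_j/t$. Hence
$$2\big(\ell_{N_j}-\mathbb E_{\bar\nu}\ell_{N_j'}\big)=\log\det(I+B_j)-y^\top N_jy+\operatorname{tr}N_j'=\operatorname{tr}I-|y|^2+D_j+\frac{\varsigma_j}t\big(\Lambda_{B_j}-D_j\big).$$
Subtract the identity for $j=1$ from that for $j=k$, divide by two and add (10). This gives
$$\log\frac{c_k}{c_1}\le\frac{\Lambda_{B_1}+\Lambda_{B_k}}{2t}+\frac{3\delta+\log(8K)}m+\Big(\frac4m-\frac{1/t-1}2\Big)(D_1+D_k).$$

The last term is nonpositive, because $1/t\ge12/m$ and $m\le1$. Let $\bar B=(B_1+B_k)/2$. By concavity of $\log\det$,
$$\Lambda_{B_1}+\Lambda_{B_k}\le2\Lambda_{\bar B}\le4\log(\phi/\phi_{\bar\nu})$$
for some $\phi\in\mathcal G$. Finally, $3\delta+\log(8K)\le24(1+\delta)\log K$. ∎

### Proof of Lemma 3

Let $h$ be locally Lipschitz and of polynomial growth, with median $h_0$. A variable with median zero has second moment at most twice its variance. Apply (F1) to $\operatorname{sign}(h-h_0)|h-h_0|^{s/2}$ and use Hölder's inequality. This gives
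$$\|h-\mathbb Eh\|_s\le Cs\,\big\||\nabla h|\big\|_s .\tag{11}$$
The gradient of $y^\top By$ has norm at most $2|By|$. The function $|By|$ is $\|B\|_{sp}$-Lipschitz and has mean at most $\|B\|_F$. Two applications of (11) prove (4).

Below, we turn moment bounds into tail bounds through $F(|h|>e\|h\|_s)\le e^{-s}$. After a rotation within each block, $\phi$ has independent coordinates, with means $b_i$ and precisions $n_i$. Then
$$2\log\frac\phi{\phi_F}=\sum_i\big(\log n_i-n_i(x_i-b_i)^2+x_i^2\big).$$
We split this sum at a level $H\ge e^2$, which will depend only on $\rho$.

*Coordinates with $n_i\le H$.* Their contribution is
$$\sum(\log n_i-n_i+1)-\sum(n_i-1)(x_i^2-1)+\sum\big(2n_ib_ix_i-n_ib_i^2\big).$$
Put $\beta^2=\sum(n_i-1)^2$. The first sum is at most $-\beta^2/(2H^2)$. By (4), the second term is at most $Cs\beta+CHs^2$, except with probability $e^{-s}$.

Let $a=(n_ib_i)_i$. The third sum vanishes if $a=0$. Otherwise it is at most $2a^\top x-|a|^2/H\le H(a^\top x)^2/|a|^2$. By (11), this is at most $CHs^2$, except with probability $e^{-s}$. Maximizing over $\beta$ bounds the whole contribution by $CH^2s^2$.

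*Coordinates with $n_i>H$.* Let $p$ be their number, and put
$$R=\sum\log n_i\ge p\log H,\qquad W=\sum n_i(x_i-b_i)^2 .$$
By (4), $\sum x_i^2\le2p+Cs^2$, except with probability $e^{-s}$. Their contribution is then at most $2R-W+Cs^2$.

These coordinates have a log-concave law with covariance at least $I/\rho$. By (F2), $\mathbb Ee^{-W/16}\le C_0^pe^{-R/2}$, where $C_0$ depends only on $\rho$. Choose $H\ge C_0^8$. Markov's inequality gives
$$F(W\le2R)\le e^{R/8}\,e^{R/8}\,e^{-R/2}=e^{-R/4}.$$
If $R>4s$, it follows that $2R-W\le0$, except with probability $e^{-s}$. If $R\le4s$, then $2R-W\le8s$ always. Adding the two contributions proves the lemma. ∎

### Proof of Lemma 4

(a) By (4) with $s=2$, we can choose $C_1$ so that $F$ satisfies the first condition of (5) with $C_1-1$.

For the second, write $a^\top y=a_0+\sigma\xi$, where $a_0^2+\sigma^2=1$ and $\xi$ is log-concave with mean zero and variance one. Take $\kappa_1=1/(32K^{3/2})$. If $\sigma\le1/(4\sqrt K)$, Chebyshev's inequality bounds $F(|a^\top y|\le\kappa_1)$ by $4\sigma^2\le1/(4K)$. Otherwise, the bound on the density of $\xi$ gives $2\kappa_1/\sigma\le1/(4K)$. Thus $F$ satisfies (5), with margins $1$ and $1/(4K)$.

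Now let $\widetilde F$ be the empirical measure, and let $Y$ be the block-diagonal part of $yy^\top$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{\|B\|_F\le1}\Big(\int|\langle B,Y-I\rangle|\,d(\widetilde F-F)\Big)^2\le\frac{16\,\mathbb E\|Y-I\|_F^2}{n'}\le\frac{Cv}{n'} .$$
The last step applies (4) to an orthonormal basis of the space of matrices $B$.

The slabs in (5) form a class of VC dimension at most $Cv$. The second moment of their uniform deviation is therefore also at most $Cv/n'$. Markov's inequality concludes the proof of (a).

(b) Let $M=\int Y\,d\bar\nu$. By (5),
$$\|M-I\|_F\le KC_1,\qquad M\succeq(\kappa_1^2/2)I .$$
The block covariances are thus nonsingular, and $\log\phi_{\bar\nu}=\ell_{M^{-1}}$, where $\ell_N$ is given by the formula in the proof of Lemma 2. With $B=M^{-1}-I$,
$$2\log(\phi_F/\phi_{\bar\nu})=(\log\det M+\operatorname{tr}B)+(y^\top By-\operatorname{tr}B).$$
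The first term is at most $C$, because $\log z+1/z-1\le(z-1)^2/z$. Since $\|B\|_F\le C$, inequality (4) controls the second. ∎

### Proof of Lemma 5

*Step 1: the uniform law on an interval.* Let $d=1$, and suppose that $A_+$ and $A_-$ each occupy at least one sixth of $[0,1]$. We show that $A_0\cap[0,1]$ has length at least $\kappa T^{1-K}$.

Let $W_k=\{x\in[0,1]:q_k(x)=Q(x)\le T\}$, of length $\omega_k$, and suppose that $\omega_k>0$. The set $\{x\in[0,1]:0\le q_k\le T\}$ has at most two components, so it contains an interval of length $\omega_k/2$. On that interval, Markov's inequality for polynomials gives $|q_k'|\le CT/\omega_k$ and $|q_k''|\le CT/\omega_k^2$.

Since $q_k'^2-2q_k''q_k$ is constant, $|q_k'|\le C_2T/\omega_k$ wherever $-2\le q_k\le T$, with $C_2\ge1$ universal. The truncation
$$\bar q_k=\min(\max(q_k,-2),T)$$
is therefore $(C_2T/\omega_k)$-Lipschitz.

Put $h_j=(6K)^{-1}(8KC_2T)^{-j}$. At least one index in $S$ and one outside $S$ satisfy $\omega_k\ge h_0$. The other $K-2$ lengths cannot meet all the $K-1$ ranges $[h_{j+1},h_j)$, $0\le j\le K-2$. Choose an empty range, and let $\mathcal H=\{k:\omega_k\ge h_j\}$. The function
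$$\bar\Delta=\max_{k\in\mathcal H\cap S}\bar q_k-\max_{k\in\mathcal H\setminus S}\bar q_k$$
is $(2C_2T/h_j)$-Lipschitz. It is nonnegative on $W_k$ for $k\in\mathcal H\cap S$, and nonpositive on $W_k$ for $k\in\mathcal H\setminus S$. Hence it vanishes somewhere in $[0,1]$, and $|\bar\Delta|\le1/2$ on a subinterval of length $h_j/(4C_2T)=2Kh_{j+1}$.

Remove from this subinterval the sets $W_k$ with $k\notin\mathcal H$, whose total length is at most $Kh_{j+1}$. At a remaining point, either $Q>T$, or $Q\le T$ is attained in $\mathcal H$. In the second case, both maxima defining $\bar\Delta$ are at least $Q-1/2>-2$. They are thus unaffected by truncation, and $|\Delta|\le1/2$.

In both cases the point belongs to $A_0$. Hence $A_0\cap[0,1]$ has length at least $Kh_{j+1}\ge Kh_{K-1}$, as claimed.

*Step 2: a log-concave law on the line.* Let $F$ have density $f$ and distribution function $\Phi$, and suppose that $M=\min(F(A_+),F(A_-))>0$. Membership in $A_\pm$ is determined by the signs of the quadratics $q_k-q_{k'}-1$ and $q_k-T$. Each of these two sets is therefore a union of at most $N=N(K)$ intervals. Put $a=M/(3N)$.

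Consider the windows $I_p=\Phi^{-1}([p,p+a])$, for $a\le p\le1-2a$. Each of $A_+$ and $A_-$ contains an interval of mass at least $3a$, and therefore contains a window. By continuity in $p$, some window $I$ satisfies $F(A_+\cap I)=F(A_-\cap I)$.

If $F(A_0\cap I)\ge a/3$, then $M\le9N\,F(A_0)$. Otherwise, both of these masses are at least $a/3$. The function $f\circ\Phi^{-1}$ is concave and nonnegative, so $f$ varies by a factor at most two on $I$. Thus $A_+$ and $A_-$ each occupy at least one sixth of $I$. Step 1, after an affine change of variable, gives $F(A_0)\ge\kappa aT^{1-K}/2$.

In both cases, $F(A_+)F(A_-)\le M\le CT^{K-1}F(A_0)$.

*Step 3: any dimension.* The sets $A_\pm$ are closed and $A_0$ is open. The inequality is trivial for point masses. For log-concave laws on a segment it follows from Step 2, because the $q_k$ restrict to polynomials of degree at most two. The localization theorem (F3) completes the proof. ∎
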